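# Approximating Attention Has an Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A KV cache is preprocessed so that later queries can read only a small part of it. Haverbeck et al. (2026) show under SETH that this fails in the worst case once entries reach $C_B\sqrt{\log n}$, where $C_B$ is a large unspecified constant. We determine how much must be read for every value of the constant, with no complexity assumption. Suppose that logits are bounded by $R$ and that the query can send one of $S$ address sequences to memory. In high dimension, the optimal number of bits read is

$$\exp\Big(\max_{0\le\rho\le1}\big[\min\{\log n,\,R\rho\}-\rho^2\log S\big]\Big)\cdot n^{\pm o(1)},$$

whose main factor equals $\exp(R^2/(4\log S))$ for large $S$. A single precomputed page of sampled tokens attains this bound with polynomially small entrywise relative error. A decoder that reads polynomially less has no nontrivial additive or relative guarantee, whatever its encoding, preprocessing time, or adaptivity. The same formula governs sparse retrieval, and heads gain nothing by pooling their addresses.

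## 1 Introduction

During autoregressive generation, exact attention reads the whole KV cache for every new token. Many methods therefore reorganize the cache in advance and let the query decide which part to fetch (Tang et al., 2024; Chen et al., 2025). One would like such a method to be accurate on every input.

Haverbeck et al. (2026) give strong evidence against this hope. Under the strong exponential time hypothesis (SETH), for all $k,\varepsilon>0$ there are constants $C_d,C_B$ with the following property. In dimension $C_d\log n$, with entries bounded by $C_B\sqrt{\log n}$, no algorithm with preprocessing time $n^k$ and decoding time $n^{1-\varepsilon}$ has a nontrivial guarantee.

This theorem leaves two gaps. First, its constants are chosen after the budget and are not explicit, so it says nothing about any given entry bound. Second, it is conditional, and the recent refutations of the 3SUM, APSP, and hyperclique hypotheses make that a real concern (Alman & Vassilevska Williams, 2026; Fischer, 2026). Counting the traffic between the query and the memory avoids both issues. We therefore ask:

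> ***How much of a preprocessed KV cache must a query read?***

We answer this exactly, in terms of the length of the addresses the query sends. If logits are at most $r\log n$ and the addresses have total length $a\log_2 n$, then in high dimension the optimal number of bits read is $n^{\kappa(r,a)\pm o(1)}$, where

$$
\kappa(r,a):=\max_{0\le\rho\le\min\{1,1/r\}}\big(r\rho-a\rho^2\big)=
\begin{cases}
r^2/(4a) & \text{if } 2a\ge\max\{r,r^2\},\\
1-a/r^2 & \text{if } r\ge1 \text{ and } 2a\le r^2,\\
r-a & \text{if } r\le1 \text{ and } 2a\le r.
\end{cases}\tag{1}
$$

In the notation above, $r=C_B^2$. For every fixed $C_B$, polynomial preprocessing thus gives an arbitrarily small polynomial decoding cost without any structural assumption. Conversely, for every $C_B>0$, however small, a polynomial-size data structure that makes constantly many random accesses must read polynomially many bits.

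**Contributions.** We prove matching upper and lower bounds with exponent (1). The upper bound is an efficient algorithm that fetches one page. The lower bound is unconditional, covers arbitrary interactive protocols, and rules out every nontrivial error. It extends with the same exponent to jointly decoded heads and to sparse retrieval.

Our lower bound constrains address length rather than running time. It does not rule out fast decoders that make many scattered accesses, so it does not imply the SETH-based theorem.

## 2 Related work

**Runtime lower bounds.** Alman & Song (2023) and Gupta et al. (2026) prove conditional hardness of attention at high precision or with very large entries. Haverbeck et al. (2026), building on Rubinstein (2018), reach every nontrivial error at $B=\Theta(\sqrt{\log n})$ and add preprocessing and sparsity. We adopt their problems and error notions. Their work prompts **Question (A):** *what is the cost at a given entry bound, and can it be established unconditionally?*

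**Cache compression.** If every query reads the same summary, the optimal size for logits bounded by $R$ is about $e^R$ (Liberty et al., 2026; Chen et al., 2026a). Chen et al. (2026b) obtain such bounds by sensitivity sampling and refine them under bounded key–query similarity. All of this is the case $a=0$, which prompts **Question (B):** *how much is saved when the query chooses what to read?*

**Near neighbor lower bounds.** We use the asymmetric communication model of Miltersen et al. (1998). For $(1+\varepsilon)$-approximate near neighbor search, addresses of length $\Theta(\varepsilon^{-2}\log n)$ are sufficient (Kushilevitz et al., 1998) and necessary (Andoni et al., 2006). This anticipates the scale $a\approx r^2$ in (1), but not the exponent.

Our hard distribution and our use of hypercontractivity follow Panigrahy et al. (2010) and Andoni et al. (2017). The latter obtain sharp constants for one or two probes to small cells and for list-based schemes. Our argument keeps the constant sharp under arbitrary interaction and polynomially long replies. Direct sums in this model were studied by Pătraşcu & Thorup (2006). Ours loses nothing in the leading constant.

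**Importance sampling.** Hashing has been used to drive importance sampling for kernel sums (Charikar & Siminelakis, 2017; Charikar et al., 2020) and for attention (Chen et al., 2025). Our sampling weights are tempered versions of the positive random features of Choromanski et al. (2021). Our addresses come from a product of small Gaussian codebooks, as in Christiani (2017).

## 3 One page of the cache suffices

### 3.1 Problem formulation

Logarithms are natural unless marked otherwise. For a query $\mathbf q$, keys $\mathbf k_j$, and values $\mathbf v_j$, attention is

$$\mathbf y=\frac{\sum_j e^{z_j}\mathbf v_j}{\sum_j e^{z_j}},\qquad z_j=\frac{\langle\mathbf q,\mathbf k_j\rangle}{d}.$$

> **Problem 1: Approximating attention with preprocessing.** Preprocess at most $n$ keys in $[-B,B]^d$ with values in $[0,1]^d$. Then, given $\mathbf q\in[-B,B]^d$, output $\hat{\mathbf y}$.
>
> - $\mathsf{AbsPreAtt}$ requires $\|\hat{\mathbf y}-\mathbf y\|_\infty\le\eta_{\rm abs}$.
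> - $\mathsf{RelPreAtt}$ requires $\|\hat{\mathbf y}-\mathbf y\|_2\le\eta_{\rm rel}\|\mathbf y\|_2$.

The errors $\eta_{\rm abs}=1/2$ and $\eta_{\rm rel}=1$ can be met without reading anything. Logits are bounded by

$$R:=B^2=r\log n.$$

We allow $r>0$, $a\ge0$, and $d$ to depend on $n$, provided they are at most $n^{o(1)}$. Inputs have $n^{o(1)}$ bits per entry. Running times count real arithmetic, exponentials, logarithms, and random draws at unit cost.

**Definition 3.1 (Decoder).** A *decoder* is a protocol with shared randomness between a memory, which holds the cache, and a query side, which holds the query and produces the output. Both may compute without limit and interact for any number of rounds. The decoder has *address exponent* $a$ if the query side always sends at most $a\log_2n$ bits in total. It *reads* $b$ bits if the memory always sends at most $b$ bits.

A data structure with $n^k$ cells of $w$ bits that makes $t$ adaptive probes is a decoder. It sends $t\lceil k\log_2n\rceil$ bits and reads $tw$ bits. The cells may hold any function of the cache.

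### 3.2 Existing bounds only cover the extremes

Known results for attention either forbid addressing or leave the entry bound unspecified, as Table 1 shows.

*Table 1: Bounds on the cost of a query after preprocessing.*

| Result | Assumption | Addresses | Logit bound | Cost |
|---|---|---|---|---|
| Haverbeck et al. (2026) | SETH | unrestricted | $r$ large, unspecified | time above $n^{1-\varepsilon}$ |
| Liberty et al. (2026); Chen et al. (2026a,b) | none | $a=0$ | given $r$ | size about $\min\{n,n^r\}$ |
| Theorems 3.2 and 4.1 | none | given $a$ | given $r$ | $n^{\kappa(r,a)\pm o(1)}$ bits read |

### 3.3 A single page gives polynomially small error

**Theorem 3.2.** *Fix $\delta\in(0,1)$. There is $\gamma>0$ such that, for all large $n$, some decoder with address exponent $a$ sends one address and reads one page of at most $n^{\kappa(r,a)+\delta}$ bits. For every cache and query, with probability at least $1-n^{-\gamma}$,*

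$$|\hat y_i-y_i|\le n^{-\gamma}y_i\qquad\text{for all } i\in[d].$$

*The address does not depend on the cache. Preprocessing takes time $n^{1+a+\delta}$ and decoding takes time $n^{\kappa(r,a)+\delta}$.*

*Proof sketch.* The address names a Gaussian vector correlated with the query. From it, the memory can estimate every logit with Gaussian error of variance about $R^2/(2a\log n)$. The page is an importance sample drawn according to these estimates. A typical estimate is accurate, but the upper tails inflate the total sampling weight by $\exp(R^2/(4a\log n))=n^{r^2/(4a)}$. That factor is the required sample size. When the estimates are noisier, we interpolate geometrically between them and query-independent bounds on the attention weights. The best interpolation gives (1). ∎

The guarantee implies both guarantees of Problem 1, and its proof uses only the Euclidean norms of the query and keys. Thus, the constant $C_B$ in the preprocessing theorem of Haverbeck et al. (2026) must grow with the preprocessing exponent, even if the dimension may be any $n^{o(1)}$.

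## 4 No encoding, interaction, or pooling reads less

The decoder above stores plain tokens and asks a single question. One could hope to read less by coding tokens together, choosing addresses adaptively, or decoding many heads jointly. None of these improves the exponent.

### 4.1 Problem formulation

> **Problem 2: Approximating several heads.** The memory holds $H\le n^{o(1)}$ caches, and the query side holds one query for each. The decoder must solve Problem 1 for all heads simultaneously. It has address exponent $a$ *per head* if it sends at most $Ha\log_2n$ bits in total.

The budget may be divided adaptively, and every message may depend on all heads. Problem 1 is the case $H=1$.

### 4.2 Nontrivial guarantees are impossible below the exponent

**Theorem 4.1.** *Fix $\delta\in(0,1)$, $\eta_{\rm abs}<1/2$, and $\eta_{\rm rel}<1$. There are $C,\gamma>0$ such that the following holds for all large $n$. Let $d\ge C(1+r^2)\log n$ and $\kappa(r,a)\ge\delta$. Consider any decoder for Problem 2, under either error notion, that has address exponent $a$ per head and reads at most $n^{\kappa(r,a)-\delta}$ bits. On some input, it succeeds with probability at most $n^{-\gamma}$. This holds even when all heads share one cache.*

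*Proof sketch.* The keys are random sign vectors. Each query is a noisy copy of one key, its *needle*, with the correlation $\rho$ that maximizes (1). With about $n^{r\rho}$ keys, the needle receives almost all the attention, so any nontrivial approximation locates it.

For one head, a typical transcript leaves an $n^{-a}$ fraction of the queries possible. Hypercontractivity shows that these queries are spread over the neighborhoods of about $n^{r\rho-a\rho^2}$ keys. Concentration over the random keys is strong enough for a union bound over all shorter transcripts, so the needle stays hidden.

For several heads, we track a likelihood ratio for each query. The product of these ratios has expectation at most $n^{aH}$. A stopping argument then shows that some head never reveals much more than its share, and the single-head argument applies to it. ∎

Applying Theorem 3.2 to each head separately gives the matching upper bound.

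**Corollary 4.2.** *Suppose $d/((1+r^2)\log n)\to\infty$. Fix $\eta_{\rm abs}\in(0,1/2)$ or $\eta_{\rm rel}\in(0,1)$. The least number of bits read by a decoder for Problem 2 with address exponent $a$ per head and success probability $2/3$ is $n^{\kappa(r,a)\pm o(1)}$.*

This answers Questions (A) and (B) in our model. Substituting into (1) gives three consequences.

- **An explicit threshold.** For fixed $a\ge1/2$, the read exponent equals $1-\varepsilon$ at $C_B=(a/\varepsilon)^{1/4}$ if $\varepsilon\le1/2$, and at $C_B=(4a(1-\varepsilon))^{1/4}$ if $\varepsilon\ge1/2$.
- **Two transitions.** For fixed $a>0$, reading $n^{o(1)}$ bits suffices exactly when $B=o(\sqrt{\log n})$. Reading $n^{1-\Omega(1)}$ bits suffices exactly when $B=O(\sqrt{\log n})$.
- **Many accesses are necessary.** For $r\ge1$, a data structure with $n^k$ cells that reads $n^{1-\varepsilon}$ bits needs at least $(\varepsilon-o(1))r^2/k$ probes per head.

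## 5 Sparse attention has the same price

### 5.1 Problem formulation

> **Problem 3: Sparse attention with preprocessing.** Fix $\alpha\in(0,1)$ and preprocess at most $n$ keys in $[-B,B]^d$. Given a query for which some key has attention weight at least $\alpha$, output a set of keys with total weight at least $\alpha$.

Returning every key is always correct. We therefore define the *cost* as the larger of the number of bits read and the size of the output.

### 5.2 The sparsity promise does not lower the exponent

**Theorem 5.1.** *Fix $\alpha,\delta\in(0,1)$. There are $C,\gamma>0$ such that the following holds for all large $n$.*

1. *Some decoder with address exponent $a$ solves Problem 3 at cost $n^{\kappa(r,a)+\delta}$, with probability at least $1-n^{-\gamma}$.*
2. *If $d\ge C(1+r^2)\log n$ and $\kappa(r,a)\ge\delta$, then every decoder with address exponent $a$ and cost $n^{\kappa(r,a)-\delta}$ succeeds with probability at most $n^{-\gamma}$ on some promised input.*

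*Proof sketch.* The page of Theorem 3.2 contains the heavy key with high probability. Conversely, the hard instances of Theorem 4.1 satisfy the promise, and every valid output contains the needle. ∎

## 6 Conclusion

In high dimension, formula (1) gives the exact trade-off between what a query tells the memory and what it must read back. It has cache compression at one end and near-total reading at the other, and a single page of sampled tokens is optimal throughout.

Two questions remain open. One is the exact exponent in dimensions below $C(1+r^2)\log n$, where our upper bound holds but need not be tight. The other is an unconditional lower bound on time when addresses are unrestricted. There the answer must differ from (1), since filters that probe polynomially many buckets read less on our hard instances (Andoni et al., 2017).

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
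- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.
- A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. *SODA*, 2017.
- M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
- M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026a.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Attention under bounded key–query similarity: Space complexity and transformer anisotropy. arXiv:2610.35020, 2026b.
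- Z. Chen et al. MagicPIG: LSH sampling for efficient LLM generation. *ICLR*, 2025.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.
- N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
- S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. *ICLR*, 2026.
- L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.
- E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *STOC*, 1998.
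- E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- M. Pătraşcu and M. Thorup. Higher lower bounds for near-neighbor and further rich problems. *FOCS*, 2006.
- A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.
- J. Tang et al. Quest: Query-aware sparsity for efficient long-context LLM inference. *ICML*, 2024.

## A Proofs

Section A.1 records elementary facts about $\kappa$. Sections A.2 and A.3 prove the upper bound, and Sections A.4 to A.6 prove the lower bounds. Throughout, $\sigma:=\delta/10$ and $n$ is sufficiently large.

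### A.1 The exponent

**Lemma A.1.** *Let $\nu:=\min\{1,r\}$, $\rho:=\min\{\nu/r,\ r/(2a)\}$, and $\theta:=2a\rho/r$, where $r/0=\infty$. Then $\theta\in[0,1]$, $a\rho^2\le1$, and*

$$\kappa(r,a)=r\rho-a\rho^2=(1-\theta)\nu+a\rho^2.$$

*If $0\le a'\le a$ and $a'\ge(1-\sigma)a-\sigma$, then $\kappa(r,a')\le\kappa(r,a)+3\sigma$.*

*Proof.* The stated $\rho$ maximizes the concave function in (1). Since $2a\rho\le r$, we have $\theta\le1$ and $a\rho^2\le r\rho/2\le1$. Either $\theta=1$ or $\nu=r\rho$. In both cases, $(1-\theta)\nu=(1-\theta)r\rho=r\rho-2a\rho^2$, which gives the identity.

Let $\rho'$ be the maximizer for $a'$. Then

$$\kappa(r,a')-\kappa(r,a)\le(a-a')\rho'^2\le\frac{\sigma a'\rho'^2+\sigma}{1-\sigma}\le3\sigma.\qquad∎$$

### A.2 Estimating a weighted sum from one page

Divide the query and keys by $B\sqrt d$. Append a coordinate that is zero for the keys and gives the query unit norm. The logits become $z_j=R\langle\mathbf u,\mathbf x_j\rangle$, where $\|\mathbf u\|_2=1$ and $\|\mathbf x_j\|_2\le1$.

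Fix weights $w_j>0$ on a nonempty set of tokens, and write

$$Z:=\sum_jw_je^{z_j},\qquad p_j:=\frac{w_je^{z_j}}{Z}.$$

We first bound $p_j$ independently of the query. Chen et al. (2026b) prove a bound of this order for unweighted tokens. We give a proof that allows weights.

**Lemma A.2.** *In time $n^{1+o(1)}$ one can compute numbers $s_j$ such that $p_j\le s_j$ for every query and $\sum_js_j\le n^{\nu+o(1)}$.*

*Proof.* We remove tokens in rounds. Let $J$ be the remaining set, with total weight $w(J)$ and weighted mean $\bar{\mathbf x}$. We have $\sum_{j\in J}w_j\|\mathbf x_j-\bar{\mathbf x}\|^2\le w(J)$. By Markov's inequality, the tokens within distance $1+1/R$ of $\bar{\mathbf x}$ carry at least a $1/(1+R)$ fraction of $w(J)$.

Jensen's inequality gives $Z\ge w(J)e^{R\langle\mathbf u,\bar{\mathbf x}\rangle}$. Hence $s_j:=e^{R+1}w_j/w(J)$ is valid for these tokens, and their bounds sum to at most $e^{R+1}$. Remove them.

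After $\lceil2R(1+R)\rceil$ rounds, at most an $e^{-2R}$ fraction of the original weight remains. For the remaining tokens use $s_j:=e^{2R}w_j/\sum_iw_i$, which sums to at most one. The total is $n^{r+o(1)}$. Replacing each $s_j$ by $\min\{1,s_j\}$ also bounds the total by $n$. ∎

**Addresses.** Let $L:=\lfloor a/\sigma\rfloor$, and let $W$ be the largest power of two not exceeding $n^\sigma$. Put

$$\tau:=\sqrt{2(1-\sigma)\sigma\log n},\qquad a':=(1-\sigma)\sigma L,\qquad\kappa':=\kappa(r,a').$$

Then $L\tau^2=2a'\log n$, and Lemma A.1 gives $\kappa'\le\kappa(r,a)+3\sigma$. In the rest of this subsection, $\rho$ and $\theta$ are the parameters of Lemma A.1 for $a'$.

The shared randomness consists of $L$ lists, each containing $W$ independent standard Gaussian vectors. From each list, the query side selects the first vector whose inner product with $\mathbf u$ lies in $[\tau,\tau+1/(1+R)]$. If there is none, it selects the first vector of the list. The address is the tuple of selected positions, and it has $L\log_2W\le a\log_2n$ bits.

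**Pages.** For an address, let $\mathbf g$ be the sum of the vectors it names. Define a probability distribution on tokens by

$$\omega_j\ \propto\ s_j^{1-\theta}\,w_j^{\theta}\,\exp\big(\rho\tau\langle\mathbf g,\mathbf x_j\rangle\big).$$

The page holds $N:=\lceil n^{\kappa'+3\sigma}\rceil$ independent draws $j_1,\dots,j_N$ from $\omega$. Each draw $j$ is stored with its key and the coefficient $w_j/(N\omega_j)$. The estimate is

$$\hat Z:=\sum_{t=1}^N\frac{w_{j_t}}{N\omega_{j_t}}\,e^{z_{j_t}}.$$

**Lemma A.3.** *For every query, $|\hat Z/Z-1|\le3n^{-\sigma^2/16}$ with probability $1-O(n^{-\sigma^2/16})$. With the same probability, the page contains any given token with $p_j\ge\alpha$, for fixed $\alpha>0$.*

*Proof.* A Gaussian vector meets the selection condition with probability at least

$$\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}\,(1+R)}=n^{-\sigma+\sigma^2-o(1)}.$$

So every list contains such a vector, except with probability $L\exp(-n^{\sigma^2-o(1)})$.

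The selection depends only on components along $\mathbf u$. Therefore the component $\mathbf g^\perp$ of $\mathbf g$ orthogonal to $\mathbf u$ is a centered Gaussian with covariance $L(I-\mathbf u\mathbf u^\top)$. Each $\xi_j:=\rho\tau\langle\mathbf g^\perp,\mathbf x_j\rangle$ is thus a centered Gaussian of variance at most

$$\rho^2\tau^2L=2a'\rho^2\log n\le2\log n.\tag{2}$$

We have $\rho\tau^2L=\theta R$ and $\tau\ge1$. When all lists succeed, it follows that

$$\rho\tau\langle\mathbf g,\mathbf x_j\rangle=\theta z_j+\xi_j+\Delta_j,\qquad|\Delta_j|\le\frac{\rho\tau L}{1+R}\le1.$$

Hence $\omega_j\propto s_j^{1-\theta}p_j^\theta e^{\xi_j+\Delta_j}$. Since $s_j\ge p_j$,

$$\frac{p_j}{\omega_j}\le e^{2-\xi_j}\,\Omega,\qquad\text{where }\ \Omega:=\sum_is_i^{1-\theta}p_i^\theta e^{\xi_i}.\tag{3}$$

By (2), Hölder's inequality, and Lemmas A.1 and A.2,

$$\mathbb E\,\Omega\le n^{a'\rho^2}\Big(\sum_is_i\Big)^{1-\theta}\le n^{\kappa'+o(1)}.$$

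Thus $\Omega\le n^{\kappa'+\sigma}$, except with probability $n^{-\sigma+o(1)}$.

Call $j$ *bad* if $\xi_j<-\sigma\log n$. By (2), each token is bad with probability at most $n^{-\sigma^2/4}$. The total $p$-mass of the bad tokens, denoted $p_{\rm bad}$, is therefore at most $n^{-\sigma^2/8}$, except with probability $n^{-\sigma^2/8}$.

Condition on these events. By (3), every good token satisfies $p_j/\omega_j\le e^2n^{\kappa'+2\sigma}$. Now split

$$\frac{\hat Z}{Z}=\frac1N\sum_{t}\frac{p_{j_t}}{\omega_{j_t}}$$

into the contributions of good and bad draws. The good part has mean $1-p_{\rm bad}$ and variance at most $e^2n^{-\sigma}$. The bad part is nonnegative and has mean $p_{\rm bad}$. Chebyshev's and Markov's inequalities, each with threshold $n^{-\sigma^2/16}$, prove the first claim.

A token with $p_j\ge\alpha>p_{\rm bad}$ is good. It is missed with probability at most $e^{-N\omega_j}\le\exp(-\alpha n^\sigma/e^2)$. ∎

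### A.3 Proof of Theorem 3.2

Apply Lemma A.3 to the all-ones weights and to each of the $d$ value coordinates, omitting tokens of weight zero. Use the same Gaussian lists for all $d+1$ sums, and concatenate their pages. The decoder outputs the ratios of the estimated numerators to the estimated denominator. It outputs zero for a coordinate in which all values vanish.

Round each coefficient to relative error $1/n$, and discard draws with $\omega_j<n^{-4}$. Such a draw occurs in a given sample with probability at most $Nn^{-3}\le1/n$. Each stored draw then takes $n^{o(1)}$ bits, so a page has at most $n^{\kappa(r,a)+6\sigma+o(1)}$ bits. A union bound over the $d+1$ estimates gives the claimed accuracy and probability with $\gamma=\sigma^2/20$.

Finding the address takes time $O(LWd)\le n^{\sigma+o(1)}$, and evaluating the page takes time $Nn^{o(1)}$. There are at most $n^a$ pages, each built in time $(n+N)n^{o(1)}\le n^{1+\delta}$. ∎

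### A.4 Short replies do not locate a needle

For $\mathbf x\in\{\pm1\}^d$, a *$\rho$-noisy copy* flips each coordinate independently with probability $(1-\rho)/2$. Let $T_\rho f(\mathbf x)$ be the mean of $f$ over such a copy. Expectations and norms of functions on the cube refer to the uniform measure. We use the hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) in the form

$$\|T_\rho f\|_{1+\sigma}\le\|f\|_{1+\rho^2\sigma}\qquad\text{for all } f:\{\pm1\}^d\to\mathbb R,\ \rho\in[0,1].\tag{4}$$

In the next lemma, $g_\pi(\mathbf q)$ should be read as the probability of transcript $\pi$ on query $\mathbf q$. The function $g_{\pi,i}$ is the part of that probability on which $i$ is output. The quantity $\log\Lambda$ bounds the maximal leakage about the query, in the sense of Issa et al. (2020).

**Lemma A.4.** *Let $X=(\mathbf x_1,\dots,\mathbf x_m)$ consist of independent uniform sign vectors, and let $\Pi$ be a finite set. For $\pi\in\Pi$ and $i\in[m]$, fix functions on the cube, independent of $X$, such that*

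$$0\le g_{\pi,i}\le g_\pi\qquad\text{and}\qquad\sum_ig_{\pi,i}\le\ell\,g_\pi.$$

*Suppose that each $X$ determines a set $\Pi(X)\subseteq\Pi$ with*

$$\sum_{\pi\in\Pi(X)}g_\pi\equiv1\qquad\text{and}\qquad\sum_{\pi\in\Pi(X)}\|g_\pi\|_\infty\le\Lambda.$$

*For $\beta\in(0,1)$, put $M:=(\Lambda/\beta)^{\rho^2(1+\sigma)}\beta^{-1/\sigma}$. Then*

$$\mathbb E_X\sum_{\pi\in\Pi(X)}\frac1m\sum_{i=1}^mT_\rho g_{\pi,i}(\mathbf x_i)\ \le\ 3\beta+\frac\ell m+|\Pi|\exp\Big(-\frac{\beta^2m}{2M}\Big).\tag{5}$$

*Proof.* Let $\mu_\pi:=\mathbb E g_\pi$. Call $\pi$ *spread* if $\mu_\pi>\beta\|g_\pi\|_\infty/\Lambda$. For every $X$, the spread members of $\Pi(X)$ have total mass $\sum\mu_\pi\ge1-\beta$.

Fix a spread $\pi$, and write $f:=g_\pi/\mu_\pi$ and $f_i:=g_{\pi,i}/\mu_\pi$. Then $\mathbb Ef=1$ and $f\le\Lambda/\beta$. By (4),

$$\mathbb E(T_\rho f)^{1+\sigma}\le(\Lambda/\beta)^{\rho^2\sigma(1+\sigma)}=\beta M^\sigma.$$

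Consequently, $\mathbb E\big[T_\rho f\cdot\mathbf 1\{T_\rho f>M\}\big]\le\beta$. Define

$$U_\pi:=\frac1m\sum_{i=1}^mT_\rho(f-f_i)(\mathbf x_i)\,\mathbf 1\{T_\rho f(\mathbf x_i)\le M\}.$$

The summands are independent and lie in $[0,M]$. Since $\sum_i\mathbb Ef_i\le\ell$, we have $1-\beta-\ell/m\le\mathbb EU_\pi\le1$. The Chernoff bound gives

$$\Pr\big[U_\pi<1-2\beta-\ell/m\big]\le\exp\big(-\beta^2m/(2M)\big).$$

Take a union bound over all spread $\pi\in\Pi$. Outside the exceptional event,

$$\sum_{\pi\in\Pi(X)}\frac1m\sum_iT_\rho(g_\pi-g_{\pi,i})(\mathbf x_i)\ \ge\sum_{\substack{\pi\in\Pi(X)\\ \pi\text{ spread}}}\mu_\pi U_\pi\ \ge\ 1-3\beta-\frac\ell m.$$

The functions $g_\pi$ with $\pi\in\Pi(X)$ sum to one. The left side is therefore one minus the quantity averaged in (5), which always lies in $[0,1]$. ∎

### A.5 Some head reveals little about its query

The *needle distribution* is defined as follows. Draw independent blocks $X^1,\dots,X^H$, each of $m$ uniform sign vectors, and write $X$ for all of them. Independently for each head $h$, draw a uniform index $I_h\in[m]$ and a $\rho$-noisy copy $\mathbf q_h$ of $\mathbf x^h_{I_h}$. The memory holds $X$, and the query side holds $\mathbf q_1,\dots,\mathbf q_H$.

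**Lemma A.5.** *Consider a protocol that sends at most $c$ bits, reads at most $b$ bits, and outputs a list of at most $\ell$ indices for each head. For $\beta\in(0,1)$, put*

$$\Gamma:=2^{c/H}\beta^{-2},\qquad\Lambda:=6(c+1)\Gamma,$$

*and define $M$ as in Lemma A.4. The probability that every list contains its needle is at most*

$$(H+1)\beta+H\Big(3\beta+\frac\ell m+2^{b+c+2}(c+1)^{c+1}e^{-\beta^2m/(2M)}\Big).\tag{6}$$

*Proof.* By averaging, assume that the protocol is deterministic. Pad its messages so that the query side sends exactly $c$ bits. A *level-$j$ transcript* ends just before the query side's $(j+1)$-st bit, or at termination if $j=c$.

For such a transcript $v$, let $F_v$ be the set of query tuples consistent with the query side's bits in $v$. This set does not depend on $X$. For fixed $X$, at most $2^j$ level-$j$ transcripts can occur, and their sets $F_v$ partition the query tuples. Each set splits into at most two at the next level.

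Given $X$, the queries are independent. Define

$$P_v:=\Pr[(\mathbf q_1,\dots,\mathbf q_H)\in F_v\mid X],\qquad G^h_v(\mathbf z):=\Pr[(\mathbf z,\mathbf q_{-h})\in F_v\mid X],$$

where $\mathbf z$ takes the place of $\mathbf q_h$. The function $G_v^h$ depends only on the blocks other than $X^h$.

Let $\bar P_v$ be the smallest power of two that is at least $\max\{P_v,2^{-c}\}$. It takes one of $c+1$ values. Since $\bar P_v\le2P_v+2^{-c}$, its sum over the transcripts that can occur at any one level is at most $3$.

Let $v_0,\dots,v_c$ be the transcripts of an execution. Call head $h$ *exposed* if $G^h_{v_j}(\mathbf q_h)>\Gamma\bar P_{v_j}$ for some $j$.

*Step 1: rarely are all heads exposed.* Fix $X$ and put $\lambda^h_j:=G^h_{v_j}(\mathbf q_h)/P_{v_j}$. Given $\mathbf q_h$ and $v_j=v$, the next transcript is $v'$ with probability $G^h_{v'}(\mathbf q_h)/G^h_v(\mathbf q_h)$. Hence

$$\mathbb E\big[1/\lambda^h_{j+1}\mid\mathbf q_h,\ v_j=v\big]\le\sum_{v'}\frac{P_{v'}}{G^h_v(\mathbf q_h)}=\frac1{\lambda^h_j}.$$

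Thus $1/\lambda^h_j$ is a nonnegative supermartingale. An exposed head has $\lambda_j^h>\Gamma$ at some time. Markov's inequality, applied from the first such time, gives

$$\Pr\big[h\text{ is exposed and }\lambda^h_c\le\beta\Gamma\big]\le\beta.$$

Next, sum over the final transcripts that have positive probability, and drop the indicator of $F_v$. Independence of the queries gives

$$\mathbb E\prod_h\lambda^h_c\le\sum_v\prod_h\frac{\mathbb E\,G^h_v(\mathbf q_h)}{P_v}\le2^c.$$

So all $\lambda_c^h$ exceed $\beta\Gamma$ with probability at most $2^c/(\beta\Gamma)^H\le\beta$. Altogether, all heads are exposed with probability at most $(H+1)\beta$.

*Step 2: an unexposed head rarely finds its needle.* Fix $h$ and all blocks other than $X^h$. We apply Lemma A.4 to the protocol stopped when head $h$ becomes exposed.

Consider a level-$j$ transcript $v$, with prefixes $v_0,\dots,v_j=v$, and any sequence $\bar P_0,\dots,\bar P_j$ of powers of two in $[2^{-c},1]$. For $t\le j$, put

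$$A_t(\mathbf z):=\prod_{k\le t}\mathbf 1\{G^h_{v_k}(\mathbf z)\le\Gamma\bar P_k\}.$$

We include two kinds of functions in the family $\Pi$.

- If $j\ge1$, include the *stopped* function $g_\pi:=G^h_v\,(A_{j-1}-A_j)$, with all $g_{\pi,i}:=0$.
- If $j=c$, also include the *completed* function $g_\pi:=G^h_vA_c$. Let $g_{\pi,i}(\mathbf z)$ be $A_c(\mathbf z)$ times the probability that $(\mathbf z,\mathbf q_{-h})\in F_v$ and that the list for head $h$, computed from these queries and $v$, contains $i$.

These functions do not depend on $X^h$, and they satisfy $0\le g_{\pi,i}\le g_\pi$ and $\sum_ig_{\pi,i}\le\ell g_\pi$. Their number satisfies $|\Pi|\le2^{b+c+2}(c+1)^{c+1}$.

Given $X^h$, let $\Pi(X^h)$ contain the functions for the transcripts that can occur, with their true values $\bar P_k=\bar P_{v_k}$. Then $A_0\equiv1$, and each $G_v^h$ is the sum of the corresponding functions for its successors. The members of $\Pi(X^h)$ therefore telescope to $1$.

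A stopped function at level $j$ is at most $G^h_{v_{j-1}}A_{j-1}\le\Gamma\bar P_{v_{j-1}}$. Each transcript has at most two successors, so the suprema at one level sum to at most $6\Gamma$. The completed functions contribute at most $3\Gamma$. The total is at most $\Lambda$.

The left side of (5) is now exactly the probability that head $h$ is unexposed and its list contains $I_h$. Average over the other blocks, sum over $h$, and add the bound from Step 1. ∎

### A.6 Proofs of Theorems 4.1 and 5.1

Write $\kappa:=\kappa(r,a)\ge10\sigma$, and let $\rho$ be the maximizer from Lemma A.1. Use the needle distribution with

$$m:=\lfloor n^{r\rho-3\sigma}\rfloor.$$

Scale all keys and queries by $B$. Give every head the same cache, consisting of all $Hm\le n$ keys. Take $C\ge1/\sigma$, so that $R^2/d\le\sigma\log n$.

**The needles receive almost all attention.** Fix a head. Every key other than its needle is uniform and independent of its query. The logit $z$ of such a key satisfies

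$$\mathbb Ee^z=\cosh(R/d)^d\le e^{R^2/(2d)}\le n^{\sigma/2}.$$

By Markov's inequality, these keys have total score at most $n^{r\rho-2\sigma}$, except with probability $Hn^{-\sigma/2}$. The needle's logit has mean $R\rho$. By Hoeffding's inequality, its score is at least $n^{r\rho-\sigma}$, except with probability $n^{-\sigma/2}$. Since $H\le n^{o(1)}$, with probability $1-o(1)$,

$$\text{every head gives its needle attention weight at least }1-n^{-\sigma}.\tag{7}$$

**The needles cannot be located.** Apply Lemma A.5 with

$$c\le Ha\log_2n,\qquad b\le n^{\kappa-10\sigma},\qquad\ell:=n^{\kappa-9\sigma},\qquad\beta:=n^{-\sigma^2}.$$

Here $c\le n^{o(1)}$, so $\Lambda/\beta\le n^{a+3\sigma^2+o(1)}$. Using $a\rho^2\le1$, $\rho\le1$, and $\sigma\le1/10$, we obtain

$$M\le n^{a\rho^2+3\sigma},\qquad\frac{\beta^2m}{2M}\ge n^{\kappa-7\sigma},\qquad\frac\ell m\le2n^{-6\sigma}.$$

The logarithm of $2^{b+c+2}(c+1)^{c+1}$ is at most $n^{\kappa-10\sigma}+n^{o(1)}$, so the last term in (6) is negligible. Thus every such protocol satisfies

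$$\Pr[\text{every list contains its needle}]\le n^{-\sigma^2+o(1)}.\tag{8}$$

**Proof of Theorem 4.1.** Let $\zeta:=(1-\eta_{\rm rel})/4$. Fix nonzero values $\mathbf v_j\in\{0,1\}^d$ with equal norms and pairwise cosines at most $\zeta^2/2$. For large $C$, such values exist: take one-hot encodings of random words of length $O(\zeta^{-4}\log n)$ over an alphabet of size $\lceil4/\zeta^2\rceil$, and apply Hoeffding's inequality to each pair. We show that, on inputs satisfying (7), a correct output yields a short list containing the needle.

For additive error, we have $\eta_{\rm abs}+n^{-\sigma}<1/2$. Rounding $\hat{\mathbf y}$ therefore gives the needle's value, and hence its index.

For relative error, a correct output satisfies $\langle\hat{\mathbf y},\mathbf y\rangle\ge(1-\eta_{\rm rel})\|\mathbf y\|^2$ and $\|\hat{\mathbf y}\|\le2\|\mathbf y\|$. Its cosine with $\mathbf y$ is at least $2\zeta$. By (7), its cosine with the needle's value is at least $\zeta$. List all values whose cosine with $\hat{\mathbf y}$ is at least $\zeta$. If there are $k$ of them, the sum of their unit vectors has squared norm at least $k^2\zeta^2$ and at most $k+k^2\zeta^2/2$. Hence $k\le2/\zeta^2\le\ell$.

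Suppose that a decoder succeeded with probability above $n^{-\sigma^2/2}$ on every input. It would then list all needles with probability at least $(1-o(1))n^{-\sigma^2/2}$, contradicting (8). ∎

**Proof of Theorem 5.1.** For the upper bound, use the page for the all-ones weights and output its indices. By Lemma A.3, it contains the promised key with probability $1-O(n^{-\sigma^2/16})$.

For the lower bound, take $H=1$ and enforce the decoder's budgets on all inputs by cutting it off when it exceeds them. Inputs satisfying (7) meet the promise, and on them every set of weight at least $\alpha$ contains the needle. The output has size at most $n^{\kappa-\delta}\le\ell$, so (8) applies as before. Both claims hold with $\gamma=\sigma^2/20$. ∎
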